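# A Classification of Weak Coupling for Multi-Agent Bandits on Interference Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We classify the weak-coupling assumptions under which interfering wireless agents can learn their best collective action. Song, de Veciana and Shakkottai showed that a *majority condition* is sufficient. We consider all assumptions on the distribution of an agent's rewards across the environments created by the others. Boundary cases aside, the cost of learning is decided by the *order* $r$ of the assumption: the number of arms that must be seen in a common environment to recognize the optimal one.

On every interference network $G$ in which at least $C\log\log T$ agents are coupled to all others, the minimax regret is $\Theta(\kappa_r(G)\log T)$, where $\kappa_r$ is an explicit covering parameter. This rate needs no communication. Infinite order forces regret exponential in the number of agents, and we determine the base. Any two finite orders are separated, on some network, by a factor polynomial in the number of agents. For the majority condition we obtain three phases with exact boundaries, and networks on which coded exploration is almost quadratically faster than taking turns.

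**CCS CONCEPTS:** Networks → Network resources allocation; Theory of computation → Online learning theory.

**KEYWORDS:** Multi-Agent Bandits, Weak Coupling, Interference, Minimax Regret, Index Coding

## 1 INTRODUCTION

When a base station selects a channel, a power level or a scheduler, it changes the conditions under which its neighbors operate. A system of $m$ such agents with $k$ options each has $k^m$ collective actions. Learning the best one is practical only if the coupling is weak in some sense.

Song, de Veciana and Shakkottai [14] gave this a distinctive formulation. They regard the arms of the other agents as an *environment*, and assume that each agent's optimal arm is its best response in most environments. Their agents take turns learning, which gives regret $O((m-1)k\log k\log T)$ with high probability.

Majority is one of many plausible assumptions. The optimal arm might instead win a plurality of environments, or have the best mean or median reward. Which of these assumptions remove the exponential cost? When must agents take turns? How do the answers depend on who interferes with whom?

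One quantity answers these questions. Means can be compared by observing one arm at a time, so all agents can explore together. A majority is detected by observing two arms while the interferers hold still. A plurality can require all $k$ arms. We call this number the *order* of the assumption. Our contributions are the following.

**1. A Classification Theorem:** Under any regular condition of finite order $r$, the minimax regret per agent is $\Theta(\kappa_r(G)\log T)$ (Theorem 3.6). The upper bound uses no messages, while the lower bound holds for an adaptive central controller. For infinite order the regret is $\min\{T,\sqrt{L^mT}\}$ up to a factor $O(m)$, for an explicit integer $L\ge2$. The lower bounds use a few agents coupled to everyone. Without such agents, $\kappa_r$ still determines the time to find the optimum up to a factor $O(\log m)$ (Proposition 3.7).

**2. The Phases of the Majority Condition:** Suppose that all agents interfere, and that the optimal arm wins by a gap $\Delta$ in a fraction $\alpha$ of environments. Boundary values aside, the regret is as follows (Corollary 4.1).

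| Fraction of environments | Minimax regret per agent |
|---|---|
| $\alpha>1-1/\lceil1/\Delta\rceil$ | $\Theta(\log T)$ |
| $1/2<\alpha<1-1/\lceil1/\Delta\rceil$ | $\Theta(m\log T)$ |
| $\alpha<1/2$ | exponential, with $L=\min\{k,\lfloor1/\alpha\rfloor\}$ |

**3. A Strict Hierarchy:** For every $r\ge2$, there are networks on which order $r$ costs $O(\sqrt m\log T)$ and order $r+1$ costs $m\log T$ up to logarithmic factors (Theorem 4.4). This quadratic gap is the largest possible. On these networks, every schedule in which only non-interfering agents explore together is polynomially suboptimal.

### 1.1 Related Work

**Bandits with Interference.** The closest work is [14], from which we take the notion of environment, the majority condition and the idea of sampling environments. It proves upper bounds only. Bandits on an interference graph with otherwise arbitrary rewards are studied in [1, 11], where the regret is exponential in the degree. Exploration by graph coloring appears in [2, 11]. Our aim resembles the classification of partial monitoring games [4], although the models differ.

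**Payoff Queries and Marginals.** Simultaneous sampling finds some approximate equilibria with logarithmically many queries, whereas well-supported correlated equilibria need at least linearly many [6, 7]. That marginal laws do not determine how often one outcome exceeds another is classical; see [5]. Our cyclic-shift and parity examples adapt standard constructions of laws with equal marginals.

**Index Coding.** Our schedules of order two are closely related to index codes decodable with two queries [9]. For index codes of locality one, fractional coloring is optimal [13]. Jafar [10] showed that index coding can beat orthogonal scheduling for transmission. The rank argument in Lemma 3.1 is the minrank argument of [3]. Lemma 4.3 uses a recursive splitting like the one used to count edges in subsets of the hypercube [8].

### 1.2 Notation

We write $[n]=\{1,\dots,n\}$. Logarithms are natural unless marked. The probability laws on $[0,1]^k$, with the weak topology, form a compact metrizable space $\mathcal P$. The constants $c,C>0$ depend only on the condition under study, including $k$, and never on the network or the horizon.

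## 2 PROBLEM FORMULATION

### 2.1 Interference Networks

A network $G$ assigns to each agent $i\in[m]$ a set $N(i)\subseteq[m]\setminus\{i\}$ of interferers. Interference may be asymmetric. Each agent has $k\ge2$ arms.

Under a collective action $x\in[k]^m$, the *environment* of agent $i$ is $x_{N(i)}$. Its reward is a mean $\mu_i(x)=\mu_i(x_i,x_{N(i)})\in[0,1]$ plus standard Gaussian noise, independent across agents and rounds. We call $\mu_i$ the agent's *table*. With $W=\frac1m\sum_i\mu_i$, the regret per agent is
$$\mathrm{Regret}_T=\mathbb E\sum_{t=1}^T\big(\max_xW(x)-W(x(t))\big).$$

A *hub* interferes with, and is interfered with by, every other agent. A macro station above a layer of small cells is an example. In the *complete network*, which is the setting of [14], every agent is a hub.

### 2.2 Weak-Coupling Conditions

The *reward vector* of agent $i$ in environment $e$ is $v=(\mu_i(a,e))_{a\in[k]}$. Its law under a uniformly random environment is the agent's *profile* $P_i\in\mathcal P$.

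A *condition* is a tuple $\mathcal M=(M_1,\dots,M_k)$ of subsets of $\mathcal P$ with nonempty interiors. An instance satisfies $\mathcal M$ if some maximizer $x^*$ of $W$ has $P_i\in M_{x_i^*}$ for all $i$. Thus $M_a$ lists the profiles allowed for an agent whose optimal arm is $a$.

Let $R^*(\mathcal M,G,T)$ be the minimax regret over such instances. The minimum is over all policies that know $\mathcal M,G,T$ and observe every agent's rewards.

Two examples follow, with parameters in $(0,1)$.

**Condition 1 (Majority).** $P\in M_a$ if $P(v_a\ge v_d+\Delta\ \ \forall d\ne a)\ge\alpha$.

**Condition 2 (Plurality).** $P\in M_a$ if, for each $b\neq a$,
$$P(v_a\ge v_d+\Delta\ \ \forall d\ne a)\ \ge\ P(v_b>v_d\ \ \forall d\ne b)+\gamma .$$

For $\alpha>1/2$, Condition 1 is the symmetric condition of [14], stated for $m$ agents with an explicit gap. That paper also asks that $x^*$ be strictly best for every agent. On the complete network, the hard instances for Theorem 3.6 meet this requirement.

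### 2.3 Order and Ambiguity

Two laws have *the same $r$-marginals* if their projections on each set of $r$ coordinates coincide. Let $L_r(\mathcal M)$ be the largest size of a set $B\subseteq[k]$ for which there are laws $P^a\in M_a$, $a\in B$, all with the same $r$-marginals. Then $k=L_0\ge L_1\ge\dots\ge L_k$.

The *order* of $\mathcal M$ is the least $r$ with $L_r=1$, and is infinite if there is none. The *ambiguity* is $L=L_k$. We call $\mathcal M$ *regular* if the interiors and the closures of the $M_a$ give the same order and the same ambiguity.

**Remark 1 (Regularity Is Generic).** Replace each $M_a$ by its open $\rho$-neighborhood in a metric for $\mathcal P$. Each $L_r$ becomes a nondecreasing function of $\rho$ with values in $[k]$. The closure of one neighborhood lies in every larger neighborhood. Hence the new condition is regular for all but at most $k^2$ values of $\rho>0$.

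## 3 ALGORITHM DESIGN AND ANALYSIS

### 3.1 Building Block: Exploration Designs

A *design* is a set $S\subseteq[k]^m$. It *$r$-serves* agent $i$ if it contains $r$ collective actions that agree on $N(i)$ and give $i$ pairwise different arms. Define
$$\kappa_r(G)=\min\Big\{\sum_S\lambda_S|S|\ :\ \lambda\ge0,\quad\sum_{S\ r\text{-serves }i}\lambda_S\ge1\ \text{ for all }i\Big\}.\tag{1}$$

Clearly $1=\kappa_1\le\kappa_2\le\cdots$. The value of $\kappa_r$ is the same for all $k\ge r$: in a design, each agent's arms can be mapped into $[r]$ while keeping its serving arms distinct.

Call a set of agents *independent* if none interferes with another. Let $\chi_f$ be the fractional chromatic number, the least total weight of independent sets that cover each agent with weight at least one. Let $\omega$ be the largest number of agents that all interfere with each other.

**Lemma 3.1.** *For $2\le r\le k$,*
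$$\max\{\omega,\sqrt{\chi_f/2}\}\le\kappa_r\le r\chi_f\le rm .$$

*Proof.* An independent set is served by $r$ actions in which its members play $1,\dots,r$ and everyone else holds still. This gives the upper bound.

Suppose $S$ serves a set $I$ of mutually interfering agents. For each $i\in I$, take two serving actions $x,x'$ and put $u_i=\mathbb 1_x-\mathbb 1_{x'}\in\mathbb R^S$. Put $w_j=(z_j)_{z\in S}$. For $j\in I$, the product $\langle u_i,w_j\rangle=x_j-x'_j$ is nonzero exactly when $j=i$. The $u_i$ are therefore linearly independent, so $|I|\le|S|$. Summing the constraints in (1) over a largest mutually interfering set gives $\omega\le\kappa_r$.

In an optimal solution of (1), designs with $|S|>2\kappa_r$ have total weight at most $1/2$. Drop them and double the other weights. For any two actions $x,x'$, the agents with $x_i\ne x'_i$ and $x_{N(i)}=x'_{N(i)}$ form an independent set. So the agents served by a remaining design are covered by at most $|S|^2/2\le\kappa_r|S|$ independent sets. Hence $\chi_f\le2\kappa_r^2$. ∎

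**Lemma 3.2.** *For every integer $n\ge\log(4m)$, some list of designs with total size at most $8n\kappa_r$ $r$-serves each agent at least $n$ times.*

*Proof.* Take an optimal $\lambda$ and include each $S$ an independent $\mathrm{Poisson}(4n\lambda_S)$ number of times. The number $X_i$ of designs serving $i$ satisfies
$$\mathbb P(X_i<n)\le e^n\,\mathbb Ee^{-X_i}\le e^{n-4n(1-1/e)}\le\frac1{4m}.$$
By Markov's inequality, the total size exceeds $8n\kappa_r$ with probability at most $1/2$. ∎

### 3.2 Algorithm for General Conditions

For $P\in\mathcal P$, draw $v\sim P$ and an independent uniform $r$-set $A\subseteq[k]$. Let $Y_A$ be $v_A$ plus standard Gaussian noise. For a test function $\phi$, write $\Phi_\phi(P)=\mathbb E\,\phi(A,Y_A)$.

The algorithm uses a finite family $\mathcal F$ of test functions and a tolerance $\epsilon$, both supplied by Lemma 3.3. It takes $r$ to be the order, or $r=k$ if the order is infinite.

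> **Algorithm 1: Scrambled Designs**
>
> *Initialization.* Set $n=\lceil\epsilon^{-2}\log(4m|\mathcal F|T)\rceil$ and fix a list of designs as in Lemma 3.2.
>
> *Phase 1.* For each design $S$ in the list, every agent $i$ privately draws a fresh uniform permutation $\pi_i$ of its arms. For each $x\in S$ in turn, it plays $\pi_i(x_i)$. If it is served, it records the arms $A$ and rewards $Y_A$ of $r$ predetermined serving rounds.
>
> *Decision.* Agent $i$ averages each $\phi\in\mathcal F$ over its first $n$ records, obtaining $\hat\phi$. It forms the list
> $$\mathcal L_i=\{a:\ \exists P\in\overline{M_a}\text{ with }|\Phi_\phi(P)-\hat\phi|\le\epsilon\ \ \forall\phi\in\mathcal F\}.$$
>
> *Phase 2.* For finite order, agent $i$ plays the arm in $\mathcal L_i$. For infinite order, a controller runs the bandit algorithm MOSS on $\prod_i\mathcal L_i$ with the agents' average reward. An empty list is replaced by $\{1\}$.

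**Remark 2 (No Communication).** For finite order, the agents share only a clock and the list of designs, which is fixed beforehand.

### 3.3 Regret Analysis

We use two standard results.

- MOSS has regret at most $39\sqrt{KT}+K$ on $K$ arms with 1-subgaussian noise and means in $[0,1]$ [12, Theorem 9.1].
- For any event $E$, $\mathbb P(E)+\mathbb Q(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb Q)}$. This is the Bretagnolle–Huber inequality [12, Theorem 14.2].

#### 3.3.1 Soundness of the Exploration Phase

**Lemma 3.3.** *There are $\epsilon\in(0,1]$ and a finite nonempty family $\mathcal F$ of continuous $[0,1]$-valued functions, depending only on $\mathcal M$, such that every list has at most $L_r(\overline{\mathcal M})$ elements. With probability at least $1-1/T$, we have $x_i^*\in\mathcal L_i$ for all $i$.*

*Proof.* Gaussian convolution is injective. So if $P$ and $Q$ have different $r$-marginals, then $\Phi_\phi(P)\ne\Phi_\phi(Q)$ for some continuous $[0,1]$-valued $\phi$. Each such $\Phi_\phi$ is continuous on $\mathcal P$.

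For every set $B$ of $L_r(\overline{\mathcal M})+1$ arms, the compact space $\prod_{a\in B}\overline{M_a}$ is therefore covered by the open sets
$$\{|\Phi_\phi(P^a)-\Phi_\phi(P^b)|>2\epsilon'\},$$
as $\phi$, $a,b\in B$ and $\epsilon'\in(0,1]$ vary. Take finite subcovers. Let $\mathcal F$ collect their functions, and let $\epsilon$ be their least $\epsilon'$. By the triangle inequality, no list contains any such $B$. If there is no such $B$, any choice of $\mathcal F$ and $\epsilon$ works.

In the serving rounds of agent $i$, its interferers hold still. Their permutations make the environment uniform, and $\pi_i$ makes $A$ uniform and independent of the environment. The records are thus independent copies of $(A,Y_A)$ under $P_i$. By Hoeffding's inequality, some agent's list misses $x_i^*$ with probability at most $2m|\mathcal F|e^{-2\epsilon^2n}\le1/T$. ∎

#### 3.3.2 Hard Instances

Let $\mathcal M$ be regular of finite order $r$. Then there are arms $a\ne b$ and laws $P^a\in\operatorname{int}M_a$ and $P^b\in\operatorname{int}M_b$ with the same $(r-1)$-marginals.

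Apply one rounding map, sufficiently close to the identity, to every coordinate. This preserves these properties, so we may assume that both laws have finite support in $[0,1-2\sigma]^k$ for some $\sigma>0$.

By the definition of the weak topology, there are $\eta\in(0,1/2)$ and a finite family $\mathcal G$ of continuous $[0,1]$-valued functions with the following property. For $z\in\{a,b\}$, any law whose integrals of the functions in $\mathcal G$ are within $3\eta$ of those of $P^z$ lies in $\operatorname{int}M_z$.

Fix a set $H$ of $h$ hubs. Call $y=x_H$ the *context* of $x$, and let $y^*=(a,\dots,a)$. The *plateau* is the set of collective actions with context $y^*$. Given $\theta\in\{a,b\}^m$ with $\theta_H=y^*$, draw tables by the following independent choices.

1. For $i\notin H$ and $y\ne y^*$, draw a *type* $Z_{i,y}\in\{a,b\}$, equal to $\theta_i$ with probability $1-\eta$. In each environment with context $y$, draw the reward vector of $i$ from $P^{Z_{i,y}}$.
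2. For $i\in H$, draw every reward vector from $P^a$.
3. On the plateau, set every agent's mean to $1-\sigma$, overwriting any earlier value.

The shared type limits the evidence about $\theta_i$ in one context, however many environments are examined there.

**Lemma 3.4.** *Suppose $k^{1-h}\le\eta$. For each $i$, with probability at least $1-2|\mathcal G|e^{-\eta^2k^{h-1}}$, we have $P_i\in M_{\theta_i}$ for every choice of values on the plateau.*

*Proof.* Group the environments of $i$ by the arms of $H\setminus\{i\}$. There are $K\ge k^{h-1}$ equally large groups, and only one meets the plateau.

Fix $g\in\mathcal G$. Its averages over the other $K-1\ge K/2$ groups are independent, lie in $[0,1]$, and have means within $\eta$ of $\int g\,dP^{\theta_i}$. By Hoeffding's inequality, their overall average deviates from its mean by more than $\eta$ with probability at most $2e^{-\eta^2K}$. Including the last group changes the average by at most $1/K\le\eta$. A union bound over $\mathcal G$ finishes the proof. ∎

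Let $x^0=(a,\dots,a)$, and let $x^j$ differ from it by giving agent $j$ arm $b$. Let $u$ be the total number of hubs and put $\xi=(uT)^{-1/2}$. We assume $T$ is large enough that $2\xi\le\sigma$. Define the following priors.

- **Prior $0$** uses $\theta=x^0$ and raises every hub's mean at $x^0$ by $\xi$.
- **Prior $j$**, for $j\notin H$, uses $\theta=x^j$. It raises every hub's mean at $x^0$ by $\xi$ and at $x^j$ by $2\xi$.

These changes respect $G$, since a hub's mean may depend on all arms. Under each prior, $\theta$ is the unique maximizer of $W$, with margin $u\xi/m\ge1/(m\sqrt T)$.

Fix a policy, and let $\mathbb P_0,\mathbb P_j$ be the laws of its history under these priors. Let $S_y$ be the set of actions it plays in context $y$. Let $n_j$ be the number of contexts $y\ne y^*$ for which $S_y$ $r$-serves $j$.

**Lemma 3.5.** $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le2+\log(1/\eta)\,\mathbb E_0n_j$.

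*Proof.* Enlarge the completed history by disclosing:

- the tables of all agents other than $j$, before the raises;
- the means $\mu_j(x(t))$ at all played actions off the plateau;
- the types $Z_{j,y}$ of the contexts counted by $n_j$.

This can only increase the divergence. For a fixed history, the set of disclosed variables is fixed, and their values determine the means of all observed rewards. Sum out the undisclosed variables. The density of the enlarged history is then a product of the policy's action probabilities, the probability of the other tables, the Gaussian reward densities, and one factor for each context $y\ne y^*$. The first two terms are the same under both priors.

For a context $y$, let $w_z$ be the probability of its disclosed means given $Z_{j,y}=z$.

If $S_y$ does not serve $j$, at most $r-1$ coordinates of each reward vector are disclosed. The vectors are independent given the type, and $P^a,P^b$ have the same $(r-1)$-marginals. So $w_a=w_b$, and the factor $\sum_z\mathbb P(Z_{j,y}=z)w_z$ is the same under both priors.

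If $S_y$ serves $j$, the factor is $\mathbb P(Z_{j,y}=z)w_z$ for the disclosed type $z$. Its ratio under the two priors is at most $1/\eta$.

Finally, the Gaussian densities differ only for the hubs at $x^j$. Their expected log-ratio is at most $Tu(2\xi)^2/2=2$. ∎

#### 3.3.3 Minimax Regret

**Theorem 3.6 (Classification).** *Let $\mathcal M$ be regular. There are $c,C>0$, depending only on $\mathcal M$, for which the following holds. Let $T\ge\max\{m^5,C\}$, and let $G$ have at least $2h$ hubs, where $k^h\ge C\log T$.*

*(a) If $\mathcal M$ has finite order $r$, then*
$$c\,\kappa_r(G)\log T\ \le\ R^*(\mathcal M,G,T)\ \le\ C\,\kappa_r(G)\log T .$$

*(b) If $\mathcal M$ has infinite order and ambiguity $L$, then*
$$\frac cm\min\{T,\sqrt{L^mT}\}\ \le\ R^*(\mathcal M,G,T)\ \le\ C\min\{T,\sqrt{L^mT}\}.$$

*Algorithm 1 attains the upper bounds on every network, with or without hubs.*

*Proof.* **Upper bounds.** Phase 1 lasts at most $8n\kappa_r=O(\kappa_r\log T)$ rounds, each costing at most one. By Lemma 3.3, wrong lists cost at most one in expectation. In case (a), each list has at most one element, which proves the bound.

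In case (b), MOSS runs on at most $L^m$ actions. Phase 1 costs $O(m\log T)=O(\sqrt{L^mT})$. This proves the bound when $L^m\le T$. Otherwise the trivial bound $T$ suffices.

**Lower bound in (a).** Take a policy with worst-case regret $R$, and put $R'=R+1$. For large $C$, Lemma 3.4 shows that each prior violates $\mathcal M$ with probability at most $1/T$. The expected regret under each prior is therefore at most $R'$.

If $R'>T^{1/4}$, the claim follows from $\kappa_r\log T\le km\log T\le20kT^{1/4}$. So assume $R'\le T^{1/4}$.

Consider the event that $x^0$ is played at most $T/2$ times. It costs at least $u\xi T/(2m)$ under prior $0$, and its complement costs at least as much under prior $j$. The Bretagnolle–Huber inequality gives
$$R'\ \ge\ \frac{u\xi T}{8m}\,e^{-\mathrm{KL}(\mathbb P_0\|\mathbb P_j)}.\tag{2}$$
Since $m\le T^{1/5}$, the divergence is at least $\frac1{20}\log T-\log8$. By Lemma 3.5, there is a constant $c_1>0$ such that
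$$\mathbb E_0n_j\ge c_1\log T\qquad\text{for every }j\notin H .$$

The policy now supplies weights for (1). Set
$$\lambda_S=\frac{\mathbb E_0\,\#\{y\ne y^*:S_y=S\}}{c_1\log T}.$$
These satisfy the constraint of every $j\notin H$. Each round off the plateau costs at least $\sigma$, so
$$\sum_S\lambda_S|S|\le\frac{R'}{\sigma c_1\log T}.$$

Exchanging $H$ with $h$ other hubs is an automorphism of $G$. It turns $\lambda$ into weights of equal cost that cover $H$. The sum of the two weight systems is feasible in (1). Hence $\kappa_r\le2R'/(\sigma c_1\log T)$, which proves the claim for large $C$.

**Lower bound in (b).** Some law $P$ lies in the interior of $\bigcap_{d\in B}M_d$ for a set $B$ of $L$ arms. Run the construction of Section 3.3.2 with $a,b\in B$ and $P^a=P^b=P$, choosing the rounding, $\mathcal G$ and $\eta$ for this intersection.

Let $H$ have a constant size $h_0\le h$ for which Lemma 3.4 applies and gives positive probability. The agents' tables are independent. We can therefore fix tables whose profiles all lie in the intersection, whatever the values on the plateau.

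The plateau contains $K=L^{m-h_0}\ge2$ points of $B^m$. Put
$$\xi=\min\{\sigma/2,\ \sqrt{(K-1)/(uT)}\}.$$
The first instance raises the hubs' means at $x^0$ by $\xi$. Under it, one of the other $K-1$ points, say $x$, is played at most $T/(K-1)$ times in expectation. The second instance also raises the hubs' means at $x$ by $2\xi$.

Both instances satisfy $\mathcal M$, and their divergence is at most $2u\xi^2T/(K-1)\le2$. As in (2), $R\ge e^{-2}u\xi T/(8m)$, which is the stated bound. ∎

**Remark 3 (The Horizon).** On the complete network, the theorem covers horizons from polynomial to doubly exponential in $m$. Some upper limit is necessary. Playing all of $[k]^m$ exactly $\lceil n/k^{m-1}\rceil$ times gives each agent at least $n$ independent noisy reward vectors, spread evenly over its environments. For finite order, the test of Lemma 3.3 with $r=k$ then has regret $O(k^m+\log T)$. The hierarchy is thus invisible in the limit $T\to\infty$ on a fixed network.

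#### 3.3.4 Networks Without Hubs

**Proposition 3.7.** *Let $\mathcal M$ be regular of finite order $r$, and suppose $|N(i)|\ge C$ for all $i$. Consider instances that satisfy $\mathcal M$ and have a unique optimum. The number of rounds needed to identify the optimum with probability $0.9$ lies between $\kappa_r/2$ and $C\kappa_r\log m$.*

*Proof.* For the upper bound, run Algorithm 1 with $n=O(\log m)$.

For the lower bound, fix a policy that uses $\tau$ rounds. For $\theta\in\{x^0,\dots,x^m\}$, draw all reward vectors of agent $i$ independently from $P^{\theta_i}$. Overwrite $\mu_i$ with $1-\sigma$ wherever at most one member of $N(i)\cup\{i\}$ avoids arm $a$.

With $d=|N(i)|$, the overwriting affects a fraction at most $(1+kd)k^{-d}$ of the environments. For large $C$, Hoeffding's inequality gives $P_i\in\operatorname{int}M_{\theta_i}$ with probability at least $0.99$. Condition each table on this event.

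Next add $\xi$ to $\mu_i$ where all of $N(i)\cup\{i\}$ play $a$. If $\theta=x^j$ with $j\ge1$, also add $2m\xi$ to $\mu_j$ where $x$ agrees with $x^j$ on $N(j)\cup\{j\}$. For small $\xi>0$, the profiles remain in the same open sets and $\theta$ is the unique optimum. Indeed, the bonus $2m\xi$ outweighs all the smaller ones, and any further deviating agent either loses its own bonus or leaves its overwritten region.

Without the bonuses and the conditioning of table $j$, the factorization in Lemma 3.5 shows that $\mathbb P_0$ and $\mathbb P_j$ coincide on the event that the played set does not serve $j$. For small $\xi$, restoring these changes each law by at most $0.02$ in total variation.

The policy outputs $x^0$ with probability at least $0.9$ under $\mathbb P_0$ and at most $0.1$ under $\mathbb P_j$. So under $\mathbb P_0$, the played set serves each $j$ with probability at least $0.76$. Twice the law of this set is feasible in (1), which gives $\kappa_r\le2\tau$. ∎

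## 4 EVALUATION ON CONDITIONS AND NETWORKS

### 4.1 Majority and Plurality

**Corollary 4.1.** *Suppose $1/\Delta$ is not an integer, and let $q=\lceil1/\Delta\rceil$. Condition 1 is regular in each of the following cases.*

1. *If $\alpha>1-1/q$, it has order $1$.*
2. *If $1/2<\alpha<1-1/q$, it has order $2$.*
3. *If $\alpha<1/2$ and $1/\alpha$ is not an integer, it has infinite order and $L=\min\{k,\lfloor1/\alpha\rfloor\}$.*

*On the complete network, in the range of Theorem 3.6, the regret is therefore as tabulated in Section 1.*

*Proof.* By the portmanteau theorem, $M_a$ is closed, and its interior contains every $P$ with $P(v_a>v_d+\Delta\ \forall d\ne a)>\alpha$.

(1) The function $\psi(s)=\lfloor s/\Delta\rfloor$ maps $[0,1]$ into $\{0,\dots,q-1\}$. For $P\in M_a$ and $b\ne a$,
$$\mathbb E\psi(v_a)-\mathbb E\psi(v_b)\ge\alpha-(1-\alpha)(q-1)>0 .$$
So the 1-marginals determine $a$.

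(2) For $P\in M_a$ and $b\ne a$ we have $P(v_a>v_b)>1/2$, so the 2-marginals determine $a$. To see that the 1-marginals do not, let $U$ be uniform on $\{0,\dots,q-1\}$. Let $P^a$ be the law of
$$v_a=\frac{(U+1)\bmod q}{q-1},\qquad v_d=\frac U{q-1}\quad(d\ne a).$$
Arm $a$ wins by $1/(q-1)>\Delta$ with probability $1-1/q>\alpha$. So $P^a\in\operatorname{int}M_a$, and all the $P^a$ have the same 1-marginals.

(3) The winning events of different arms are disjoint, so a law lies in at most $\min\{k,\lfloor1/\alpha\rfloor\}$ of the sets. The uniform law on that many distinct unit coordinate vectors lies in that many interiors.

On the complete network, Lemma 3.1 gives $m\le\kappa_2\le2m$. ∎

For example, if $\Delta=0.3$, all agents can learn simultaneously when the majority exceeds $3/4$. Between $1/2$ and $3/4$, even a central controller pays a factor of order $m$.

**Proposition 4.2.** *If $\Delta<1/(2k-1)$ and $\gamma<1/(k2^k)$, Condition 2 is regular of order $k$. In particular, every finite order occurs.*

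*Proof.* The sets $M_a$ are closed by the portmanteau theorem, and they are pairwise disjoint. So the order is at most $k$.

Take $2k$ equally spaced values from $0$ to $1$. Give each arm its own low value from the lower half and its own high value from the upper half. Let arm 1 have the smallest high value and arm 2 the largest low value. Let $O$ and $E$ be uniform on the vectors with an odd and an even number of high arms. They have the same $(k-1)$-marginals.

If some arm other than 1 is high, toggling arm 1 changes the parity but not the winner. Two vectors remain. The one with only arm 1 high is odd and is won by arm 1. The all-low vector is even and is won by arm 2. The vectors of winning probabilities thus satisfy $w(O)-w(E)=2^{1-k}(e_1-e_2)$.

Average $(O+E)/2$ over the $k$ cyclic shifts of the coordinates, so that each arm wins with probability $1/k$. Replace the unshifted term by $O$ to obtain $P^1$, or by $E$ to obtain $P^2$. These laws have the same $(k-1)$-marginals. Under $P^z$, the winning probability of arm $z$ exceeds every other by at least $1/(k2^k)>\gamma$, and all gaps exceed $\Delta$. Hence $P^z\in\operatorname{int}M_z$ for $z=1,2$. ∎

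### 4.2 Networks That Separate the Orders

When $\chi_f=O(\omega)$, Lemma 3.1 shows that all finite orders above one cost the same up to constants, and that taking turns is optimal. We now show that both statements fail on general networks.

Let $F$ be a family of $r$-element sets of *labels*, where $r\ge2$ and any two members share at most one label. Assign to each $e\in F$ an $(r+1)$-element subset $\tau_e$ of a set of $N$ *points*. Call $e$ *tied in $F$* if, for some $s\in e$, two distinct points of $\tau_e$ are connected in the hypergraph
$$\{\tau_f:\ f\in F,\ f\cap e\subseteq\{s\}\}.$$

**Lemma 4.3.** *At most $C_rN\log^2N$ members of $F$ are untied, where $C_r\ge1$ depends only on $r$.*

*Proof.* Removing members keeps untied members untied, so assume that all are untied. Put $K=2^{r+1}r(r+1)\log_2N$.

*Heavy labels.* Let $d(z)$ count the members $e$ with $z\in\tau_e$. A label is *heavy at $z$* if more than $d(z)/K$ of these members contain it. At most $rK$ labels are heavy at $z$. Discard $e$ if two of its labels are heavy at the same point of $\tau_e$. A pair of labels lies in at most one member, so at most $N(rK)^2/2$ members are discarded.

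A remaining member $e$ has $r+1$ points but only $r$ labels. By the pigeonhole principle, there are distinct $z_e,z'_e\in\tau_e$ and a label $s_e\in e$ such that no label of $e\setminus\{s_e\}$ is heavy at $z_e$ or $z'_e$.

A uniformly random set $X$ of labels satisfies $e\cap X=\{s_e\}$ with probability $2^{-r}$. Fix an $X$ for which this holds on a subfamily $F'$ containing at least a fraction $2^{-r}$ of the remaining members. Form a multigraph on the points, with an edge $z_ez'_e$ for each $e\in F'$.

*Splitting.* Start with all points in one part. Whenever a part contains both ends of an edge $e$, consider the multigraph induced on that part. Ignore the edges that contain a label of $e\setminus\{s_e\}$, and split the part into the resulting connected components. Since $e$ is untied, this separates its ends. Eventually every edge is cut.

Charge each newly cut edge $f$ to an endpoint $z$ outside a fixed largest new part. This edge contains some $t\in e\setminus\{s_e\}$. Since $t\notin X$, we have $t\ne s_f$, so $t$ is not heavy at $z$. One split therefore charges $z$ at most $r\,d(z)/K$ times.

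A point is charged only when the size of its part is at least halved. Using $\sum_zd(z)=(r+1)|F|$, we obtain
$$|F'|\le\frac{r(r+1)|F|\log_2N}{K}=2^{-r-1}|F| .$$
So at most half of $F$ survived the discarding, and $|F|\le N(rK)^2$. ∎

**Theorem 4.4 (Strict Hierarchy).** *For every $r\ge2$ and prime $p\ge r$, there is a network with $m=p^2$ agents such that*
$$\kappa_r\le r\sqrt m\qquad\text{and}\qquad\kappa_{r+1}\ge\frac{c_r\,m}{\log^{r+2}m},$$
*where $c_r>0$ depends only on $r$.*

*Proof.* *The network.* The labels are the elements of $[r]\times\mathbb F_p$. The agents are the $p^2$ lines $\{(a,\beta_0+\beta_1a):a\in[r]\}$. Two lines share at most one label.

Give each line $e$ a function $v_e$ from labels to $[r]$. On a label of $e$, it equals that label's first coordinate. On all other labels, its values are uniform and independent. Let $e$ interfere with $f$ exactly when $v_e$ is constant on $f$.

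For each label $s$, define the collective action $x^s=(v_e(s))_e$. As $s$ ranges over a line $f$, agent $f$ plays $r$ distinct arms and all its interferers hold still. So one design of size at most $rp$ serves everyone, and $\kappa_r\le r\sqrt m$.

*A necessary condition for serving at order $r+1$.* Put
$$b=\lceil4r(r+4)\log m\rceil,\qquad\rho=\frac1{rb},\qquad D=4C_r\rho^{-r}\log^2m .$$
We show that, with positive probability, no nonempty design $S$ $(r+1)$-serves $D|S|$ or more agents. Summing the constraints in (1) then gives $\kappa_{r+1}\ge m/D$, as required.

Suppose a design with $N$ points serves a family $F$ with $|F|\ge DN$. Number its points $1,\dots,N$, and let $\tau_e$ be a set of $r+1$ points serving $e$. Agent $e$ plays distinct arms on $\tau_e$. It plays a constant arm on $\tau_f$ whenever $v_e$ is constant on $f$. So the following event holds for every $e\in F$:

> $A_e$: no two points of $\tau_e$ are connected in $\{\tau_f: f\in F,\ v_e\text{ is constant on }f\}$.

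For a fixed triple $(N,F,\tau)$, the event $A_e$ depends only on $v_e$. These events are therefore independent.

*Bounding $\mathbb P(A_e)$.* Fix a triple with $|F|\ge DN$, and note that $N\le m$. Let $U$ contain each label independently with probability $\rho$. Write $F[U]=\{f\in F:f\subseteq U\}$. Applying Lemma 4.3 to $F[U]$ and taking expectations gives
$$\sum_{e\in F}\rho^r\,\mathbb P\big(e\text{ is untied in }F[U\cup e]\big)\le C_rN\log^2m\le\rho^r|F|/4 .$$
So at least half of the members $e$ are tied in $F[U\cup e]$ with probability at least $1/2$.

Fix such an $e$. For some fixed $s\in e$, with probability at least $1/(2r)$, two points of $\tau_e$ are connected through members contained in $(U\setminus e)\cup\{s\}$.

The set $V=\{t\notin e:v_e(t)=v_e(s)\}$ contains each label outside $e$ independently with probability $1/r=b\rho$. It can therefore be coupled to contain $b$ independent copies of $U\setminus e$. Since $v_e$ is constant on every member contained in $V\cup\{s\}$,
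$$\mathbb P(A_e)\le\big(1-1/(2r)\big)^b\le m^{-2(r+4)} .$$

*Union bound.* For a triple with $|F|=w$, all the events $A_e$ hold with probability at most $m^{-(r+4)w}$. There are at most $m\cdot m^w\cdot m^{(r+1)w}$ such triples. The total probability is at most $m\sum_{w\ge1}m^{-2w}<1$. ∎

**Corollary 4.5.** *Two regular conditions of finite order have the same minimax regret up to constants, throughout the common range of Theorem 3.6, if and only if their orders are equal.*

*Proof.* Equal orders give equal rates by Theorem 3.6. The complete network separates order $1$ from all higher orders.

For $r\ge2$, take the network of Theorem 4.4, let $T=m^6$, and add the $O(\log\log T)$ hubs required by Theorem 3.6. Each hub increases $\kappa_r$ by at most $r$, and adding hubs cannot decrease $\kappa_{r+1}$. Order $r$ then costs $O(\sqrt m\log T)$, while every higher finite order costs $\Omega(m\log T/\log^{r+2}m)$. ∎

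With three arms, an order-two majority condition and the plurality condition of Proposition 4.2 both cost $\Theta(m\log T)$ on the complete network. On the network above with $r=2$, their regrets differ by a factor of almost $\sqrt m$.

Taking turns is also far from optimal there. A schedule that serves one independent set at a time needs at least $\chi_f\ge\kappa_3/3$ rounds for each comparison delivered to every agent. The coded design needs at most $2\sqrt m+O(\log\log T)$.

## 5 CONCLUSION

Under a regular weak-coupling condition, the cost of learning is set by the order of the condition and a covering parameter of the network. This locates the thresholds at which a majority allows efficient learning and simultaneous learning. It also shows that assumptions which are equally costly under complete interference can differ polynomially on other networks.

Several cases remain open. We do not treat non-regular conditions, such as a majority exactly on a phase boundary, or the sequential conditions of [14], which fix the arms of earlier agents. Our constants come from compactness and are not explicit in $k$ or the margins. Without hubs, we determine the identification time up to a logarithmic factor, but not the regret. We also do not know whether near-optimal designs can be computed efficiently for general networks.

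## REFERENCES

[1] A. Agarwal, A. Agarwal, L. Masoero, and J. Whitehouse. 2024. Multi-armed bandits with network interference. In *NeurIPS*.

[2] A. Agarwal, S. Cen, D. Shah, and C. L. Yu. 2022. Network synthetic interventions: A causal framework for panel data under network interference. arXiv:2210.11355.

[3] Z. Bar-Yossef, Y. Birk, T. S. Jayram, and T. Kol. 2006. Index coding with side information. In *FOCS*.

[4] G. Bartók, D. Foster, D. Pál, A. Rakhlin, and C. Szepesvári. 2014. Partial monitoring: Classification, regret bounds, and algorithms. *Mathematics of Operations Research* 39, 4.

[5] Y. Fan and S. S. Park. 2010. Sharp bounds on the distribution of treatment effects and their statistical inference. *Econometric Theory* 26, 3.

[6] P. W. Goldberg, F. J. Marmolejo-Cossío, and Z. S. Wu. 2016. Logarithmic query complexity for approximate Nash computation in large games. arXiv:1610.08906.

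[7] P. W. Goldberg and A. Roth. 2016. Bounds for the query complexity of approximate equilibria. *ACM Transactions on Economics and Computation* 4, 4.

[8] S. Hart. 1976. A note on the edges of the $n$-cube. *Discrete Mathematics* 14.

[9] I. Haviv and M. Langberg. 2011. On linear index coding for random graphs. arXiv:1107.0390.

[10] S. A. Jafar. 2014. Topological interference management through index coding. *IEEE Transactions on Information Theory* 60, 1.

[11] F. Jamshidi, M. Shahverdikondori, and N. Kiyavash. 2026. Graph-dependent regret bounds in multi-armed bandits with interference. In *UAI*. arXiv:2503.07555.

[12] T. Lattimore and C. Szepesvári. 2020. *Bandit Algorithms*. Cambridge University Press.

[13] L. Natarajan, P. Krishnan, and V. Lalitha. 2018. On locally decodable index codes. arXiv:1801.03895.

[14] J. Song, G. de Veciana, and S. Shakkottai. 2022. Online learning for multi-agent based resource allocation in weakly coupled wireless systems. In *MobiHoc '22*.
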